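\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\def\Tr{{\rm Tr}}
\def\tr{{\rm tr}\,}
\def\Op{{\rm Op}}
\def\Sym{{\rm Sym}}
\def\Re{{\rm Re}}
\def\Im{{\rm Im}}
\def\R{{\mathbb R}}
\def\T{{\cal T}}
\def\rn{\rho^{\otimes n}}
\def\la{\langle}
\def\ra{\rangle}
\def\proof{\noindent{\bf Proof.}\ }
\def\qed{\hfill$\Box$\medskip}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE\bf Second-order efficiency and information loss\\[4pt]
in the estimation of invertible quantum states}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the term that follows the quantum Cram\'er--Rao bound when a real function of the parameter is estimated from $n$ copies by arbitrary collective measurements. The model is a smooth, regularly parameterized family of invertible density matrices, or of one-mode Gaussian states with known thermal noise $N>0$. We prove a Bhattacharyya-type inequality for the mean square error averaged over a smooth prior, and we construct observables that attain it to order $n^{-2}$. The coefficient can be strictly larger than that of Tsuda's Type S bound. For commuting states it reduces to the formula of Rao and Efron.

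For one-parameter models in which $\rho_\theta$ and $\rho_\theta'$ commute only on a null set, we also determine how much of the SLD Fisher information $nJ$ one measurement can collect. On average over $\theta$, the answer is $nJ-\tau+o(1)$, where $\tau$ is an explicit multiple of $|\Tr\rho[L,L']|^2$ and $L$ is the SLD. In these models no measurement is second-order efficient for both $\theta$ and $\theta^2$. For the phase of a Gaussian state, the unavoidable loss is $\tau=1+(2N+1)^{-2}$.
\end{abstract}

\section{Introduction}

Suppose that a real quantity $g(\theta)$ is to be estimated from $n$ copies of a state $\rho_\theta$. To first order in $1/n$ this problem is solved. The Symmetric Logarithmic Derivative (SLD) gives a lower bound for the error \cite{helstrom,holevo} and an upper bound $nJ$ for the Fisher information of any measurement \cite{nagaoka,bc}. Both are reached asymptotically \cite{bng,gm}; see \cite{fy,tsang} for the present state of the first-order theory. However, the measurement that reaches them exactly usually depends on the unknown $\theta$ \cite{bng,nf}. The price of not knowing $\theta$ appears at the next order.

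In classical statistics the next order was worked out by Fisher, Rao and Efron \cite{fisher,rao,efron}, and its minimax form by Levit \cite{levit}. The $n^{-2}$ term of the best variance has two parts. One is given by the Bhattacharyya inequality, which concerns a single value of $\theta$. The other is the statistical curvature, which is paid because the estimator must also be efficient at neighboring values. After bias correction, the maximum likelihood estimator attains this optimum for all $g$ at once.

The quantum version of the first part is due to Brody and Hughston \cite{bh} for pure states and to Tsuda \cite{tsuda} for mixed states. Gessner and Smerzi \cite{gs} placed it in a larger hierarchy of pointwise bounds. Tsuda also found two phenomena for a Gaussian state with real amplitude $\theta$. His Type S bound for $\theta^3$ is attained at each point, but by an observable that depends on the point. Moreover, the optimum observable for $\theta^2$ is not a function of the optimum observable for $\theta$. Higher-order terms have been studied in special symmetric models \cite{hayashi,hm}, for given measurements \cite{hervas}, and for quantum $U$-statistics \cite{gb,dwc}. To our knowledge, neither the second-order optimum over all measurements nor the least loss of Fisher information has been determined for general models.

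We solve these two problems for smooth models of invertible density matrices, and for the Gaussian states of \cite{tsuda}. Theorems 1 and 2 give the exact $n^{-2}$ term of the mean square error for real-valued $g$ and any number of parameters. Theorem 3 gives the exact information loss for one parameter, provided that $\rho_\theta$ and $\rho_\theta'$ commute only on a null set. This loss has no classical counterpart: it remains when the entire outcome of the measurement is kept. Theorem 4 shows that Tsuda's second phenomenon occurs in each of our one-parameter models wherever $\rho_\theta$ and $\rho_\theta'$ do not commute. The lower bounds hold for all measurements, on average over $\theta$. Non-invertible states and vector-valued $g$ are not treated.

Several tools are borrowed. Testing an estimator against a total derivative is the method of the van Trees inequality and its relatives \cite{vantrees,ww,gl}. We also use the Hoeffding decomposition of collective observables \cite{gb}, the Weyl calculus of a Lie algebra \cite{rieffel}, and the first step of Weinstein's splitting theorem \cite{weinstein}. The lower bound in Theorem 3 uses the commutator idea of the error relations of Hall and Ozawa \cite{hall,ozawa}. The matching construction follows Fisher's idea of recovering information from an ancillary statistic \cite{fisher,eh}.

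Section 2 fixes the notation and recalls the known bounds. Section 3 states the general theorems, and Section 4 evaluates them for Gaussian and spin models. The proofs are collected in the appendices.

\section{Setup}

Let $\Theta\subset\R^d$ be open. The model $\{\rho_\theta\}_{\theta\in\Theta}$ is always of one of two kinds.

\medskip\noindent
{\bf (F)} $\rho_\theta$ is an invertible density matrix of finite size.

\smallskip\noindent
{\bf (G)} $\rho_\theta=(\pi N)^{-1}\int_{\mathbb C}e^{-|z-\zeta(\theta)|^2/N}|z\ra\la z|\,d^2z$, where $|z\ra$ is the coherent vector and $N>0$ is known.

\medskip\noindent
We assume that $\theta\mapsto\rho_\theta$ is $C^\infty$ and injective, with linearly independent derivatives $\partial_i\rho$. The function $g:\Theta\to\R$ is $C^\infty$. The argument $\theta$ is often omitted.

An estimator is a Positive Operator Valued Measure (POVM) $M$ on $n$ copies, with a standard Borel outcome space, together with a real function $f$ of the outcome. Its bias and mean square error are
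\[
 b(\theta):=E_\theta[f]-g(\theta),\qquad R(\theta):=E_\theta[(f-g(\theta))^2].
\]
If $d=1$, the score $\ell_\theta$ is the density of $\Tr[(\rn)'M(\cdot)]$ with respect to $\Tr[\rn M(\cdot)]$, and $I_M:=E_\theta[\ell_\theta^2]$ is the Fisher information. A {\it smooth prior} is a probability measure $d\Pi=\omega^2d\theta$ with real $\omega\in C_c^\infty(\Theta)$.

Put $A\circ B:=(AB+BA)/2$. For observables on any number $k$ of copies, put
\[
 \la A,B\ra:=\Tr[\rho^{\otimes k}(A\circ B)],\qquad \|A\|^2:=\la A,A\ra .
\]
An operator is centered if its expectation is zero.

\medskip\noindent
{\bf Definition of \boldmath$\T$, $L_i$ and $D$.}\
Let $X_1,\dots,X_m$ be a basis of the traceless Hermitian matrices in case (F). In case (G), let them be $a+a^\dag$ and $i(a^\dag-a)$, where $a$ is the annihilation operator. Put $x_\mu(\theta):=\Tr[\rho_\theta X_\mu]$. Let $\T=\T_\theta$ be the real span of the $X_\mu-x_\mu$, with the inner product $\la\cdot,\cdot\ra$. The SLDs $L_i\in\T$ and the operator $D:\T\to\T$ are defined by
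\[
 \partial_i\rho=\rho\circ L_i,\qquad \rho\circ DA=\frac i2[\rho,A],
\]
and $J_{ij}:=\la L_i,L_j\ra$. Up to a factor, $D$ is Holevo's commutation operator \cite{holevo}. It is antisymmetric, since $\la A,DB\ra=\Im\,\Tr[\rho AB]$. Its eigenvalues have modulus less than one. In case (F) they have the form $i(\lambda-\lambda')/(\lambda+\lambda')$ with eigenvalues $\lambda,\lambda'$ of $\rho$. In case (G) they are $\pm i/(2N+1)$.

\medskip\noindent
{\bf Definition of \boldmath$A\odot B$ and $A\star B$.}\
Let $\Sym(\T)$ be the space of symmetric operators on $\T$, with trace denoted by $\tr$. Using an orthonormal basis $e_\mu$ of $\T$, we identify $H\in\Sym(\T)$ with the two-copy observable $\sum H_{\mu\nu}e_\mu\otimes e_\nu$. For $A\in\T$, the symbol $HA$ always means the image of $A$ in $\T$. The identity
\[
 \rho^{\otimes2}\circ(A\otimes B)=(\rho\circ A)\otimes(\rho\circ B)-(\rho\circ DA)\otimes(\rho\circ DB)
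\]
gives
\begin{equation}\label{eq:norm}
 \|H\|^2=\tr H^2+\tr HDHD .
\end{equation}
Put $A\odot B:=(A\otimes B+B\otimes A)/2$. For $A,B\in\T$, let $A\star B$ be the unique $S\in\Sym(\T)$ with $S+DSD=A\odot B$. Then
\begin{equation}\label{eq:star}
 \rho^{\otimes2}\circ(A\star B)=(\rho\circ A)\odot(\rho\circ B),\qquad
 \la H,A\star B\ra=\la A,HB\ra .
\end{equation}

\medskip
For a one-copy operator $Y$ and for $H\in\Sym(\T)$, we write
\[
 \hat Y:=\sum_{j=1}^nY^{(j)},\qquad \bar Y:=\hat Y/n,\qquad \hat H:=\sum_{j\ne k}H^{(jk)},
\]
where the superscripts indicate the copies acted on. Finally, put
\[
 w:=J^{-1}\partial g,\qquad \Psi:=\sum_iw^iL_i,\qquad v_1:=\|\Psi\|^2,\qquad
 \Psi_i:=\partial_i\Psi-\Tr[\rho\,\partial_i\Psi]\in\T .
\]
The quantum Cram\'er--Rao bound is $v_1/n$. The following facts are known.

\begin{proposition}
Let $d=1$.

{\rm(i) \cite{nagaoka,bc}} Every POVM satisfies $I_M\le nJ$. At a prescribed $\theta$, equality holds for the spectral measurement of $\hat L_\theta$.

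{\rm(ii) \cite{tsuda}} Let $J^S_2$ be the Gram matrix, for $\la\cdot,\cdot\ra$, of the observables $S_1,S_2$ defined by $(d/d\theta)^k\rn=\rn\circ S_k$. If it is invertible, every unbiased estimator satisfies $R\ge(g',g'')(J^S_2)^{-1}\,{}^t(g',g'')$.
\end{proposition}

Here $S_1=\hat L$ and $S_2=\hat U+\widehat{L\star L}$, where $\rho''=\rho\circ U$ (Lemma \ref{lem:sums} below). Since $g''-\Tr[\rho''\Psi]=\la L,\Psi_1\ra$, the Type S bound in (ii) equals
\begin{equation}\label{eq:typeS}
 \frac{v_1}n+\frac{v_2^S}{n^2}+O(n^{-3}),\qquad
 v_2^S:=\frac{\la L,\Psi_1\ra^2}{2\|L\star L\|^2}.
\end{equation}

\section{Second-order bounds and their attainment}

\subsection{The mean square error}

Define
\begin{equation}\label{eq:v2}
 v_2(\theta):=\min\Big\{\frac12\|H\|^2\ \Big|\ H\in\Sym(\T),\ HL_i=\Psi_i\ (i=1,\dots,d)\Big\}.
\end{equation}
The constraints can be met, because $\la L_j,\Psi_i\ra=\partial_i\partial_jg-\Tr[\Psi\,\partial_i\partial_j\rho]$ is symmetric in $i,j$. For a smooth prior, put
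\[
 h:=\omega^{-2}\sum_i\partial_i(\omega^2w^i)\in L^2(\Pi).
\]

\begin{theorem}\label{th:1}
For each smooth prior $\Pi$ there is a constant $C$ such that, for every $n$ and every estimator with $\int R\,d\Pi<\infty$,
\begin{equation}\label{eq:th1}
 \int R\,d\Pi\ge\int\Big[\frac{v_1}n+\frac{v_2-h^2}{n^2}+\Big(b-\frac hn\Big)^2\Big]d\Pi-\frac C{n^3}.
\end{equation}
In particular, if $\int b^2d\Pi=o(n^{-2})$, then
\begin{equation}\label{eq:eff}
 \int R\,d\Pi\ge\int\Big[\frac{v_1}n+\frac{v_2}{n^2}\Big]d\Pi+o(n^{-2}).
\end{equation}
\end{theorem}

We call a sequence of estimators {\it second-order efficient} for $g$ under $\Pi$ if $\int b^2d\Pi=o(n^{-2})$ and equality holds in (\ref{eq:eff}). The case $\beta=0$ of the next theorem provides such a sequence.

\begin{theorem}\label{th:2}
{\rm(i)} Let $K\subset\Theta$ be compact and let $\beta:\Theta\to\R$ be smooth. There are bounded observables on $n$ copies whose spectral measurements satisfy, uniformly on $K$,
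\[
 b=\frac\beta n+O(n^{-2}),\qquad
 R=\frac{v_1}n+\frac{v_2+\beta^2+2w\cdot\partial\beta}{n^2}+O(n^{-3}).
\]

{\rm(ii)} For every smooth prior, the Bayes risk over all estimators is
\[
 \inf\int R\,d\Pi=\frac1n\int v_1\,d\Pi+\frac1{n^2}\int(v_2-h^2)\,d\Pi+o(n^{-2}).
\]

{\rm(iii)} Let $d=1$, and let $g'\ne0$ on an interval $K=[\theta_1,\theta_2]\subset\Theta$ with $\theta_1<\theta_2$. Then $n^2\inf\sup_K(R-v_1/n)$, with the infimum over all estimators, converges to
\[
 \Lambda(K):=\sup\Big\{\int\big[v_2\omega^2-(2w\omega'+w'\omega)^2\big]d\theta\ \Big|\ \omega\in C_c^\infty(\theta_1,\theta_2),\ \int\omega^2d\theta=1\Big\}.
\]
\end{theorem}

Appendix A contains the proofs of both theorems.

\medskip
Let $d=1$. By (\ref{eq:star}), $v_2^S$ is the minimum of $\|H\|^2/2$ under the single constraint $\la L,HL-\Psi_1\ra=0$. The Type S bound therefore sees one component of the equation $HL=\Psi_1$. We have $v_2\ge v_2^S$, with equality exactly when $\Psi_1$ is a multiple of $(L\star L)L$.

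Write $\dot L:=L'+J\in\T$ for the centered derivative of $L$. If the states commute, then $D$ annihilates $L$ and $\dot L$, and (\ref{eq:v2}) becomes
\[
 v_2=v_2^S+v_1\gamma^2,\qquad \gamma^2=\frac{\|\dot L\|^2}{J^2}-\frac{\la L,\dot L\ra^2}{J^3}.
\]
This is the formula of Rao and Efron, and $\gamma$ is the statistical curvature.

\subsection{The loss of Fisher information}

For the rest of this section let $d=1$. Put
\[
 \Theta_0:=\{\theta\mid[\rho_\theta,\rho_\theta']=0\}=\{\theta\mid DL=0\}.
\]
Define $\tau:=0$ on $\Theta_0$, and elsewhere
\begin{equation}\label{eq:tau}
 \tau:=\frac{|\Tr\rho[L,L']|^2}{8\|L\star DL\|^2}
 =\min\Big\{\frac12\|H\|^2\ \Big|\ H\in\Sym(\T),\ \la DL,HL-\dot L\ra=0\Big\}.
\end{equation}
The two expressions agree by (\ref{eq:star}), since $\la DL,\dot L\ra=\frac i2\Tr\rho[L,L']$. The function $\tau$ is locally bounded: $\|L\star DL\|^2\ge J\|DL\|^2/4$ gives $\tau\le2\|\dot L\|^2/J$. Under a change of parameter, $\tau$ transforms as $J$ does.

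\begin{theorem}\label{th:3}
Let $d=1$.

{\rm(i)} For each smooth prior supported in $\Theta\setminus\Theta_0$ there is a constant $C$ such that, for every $n$ and every POVM $M$ on $n$ copies,
\[
 \int I_M\,d\Pi\le\int(nJ-\tau)\,d\Pi+Cn^{-1/4}.
\]

{\rm(ii)} For each compact $K\subset\Theta\setminus\Theta_0$ there are a constant $C$ and POVMs $M_n$ on $n$ copies such that
\[
 I_{M_n}(\theta)\ge nJ(\theta)-\tau(\theta)-Cn^{-1/4}\qquad(\theta\in K).
\]

{\rm(iii)} If $\Theta_0$ has Lebesgue measure zero, then for every smooth prior
\[
 \lim_{n\to\infty}\ \inf_M\int(nJ-I_M)\,d\Pi=\int\tau\,d\Pi .
\]
\end{theorem}

The proof is given in Appendix B. The assumption in (iii) holds for a real-analytic model on an interval, unless $\rho$ and $\rho'$ commute identically. The average in (i) cannot be removed, by Proposition 1 (i).

Under the assumption in (iii), all of $nJ$ can be collected up to $o(1)$ exactly when $\Tr\rho[L,L']=0$ almost everywhere for $\Pi$. This is much weaker than commutativity of the SLDs. For example, it holds whenever all $\rho_\theta$ are real matrices.

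\subsection{Simultaneous efficiency}

Classically, one statistic is second-order efficient for every $g$ after transformation and bias correction. In our models this fails for two functions already, whatever is recorded by the measurement.

\begin{theorem}\label{th:4}
Let $d=1$, and let $\Pi$ be a smooth prior with $\Pi(\Theta\setminus\Theta_0)>0$. There is no sequence of POVMs $M_n$ with functions $f_{1,n},f_{2,n}$ such that $(M_n,f_{k,n})$ is second-order efficient for $\theta^k$ under $\Pi$ for both $k=1$ and $k=2$.
\end{theorem}

This is also proved in Appendix B.

\section{Application to Gaussian and spin models}

For an amplitude or a spin direction that moves on a curve, the constants are determined by the ordinary curvature of that curve.

\begin{theorem}\label{th:5}
Let $d=1$.

{\rm(i)} In case {\rm(G)}, let $\zeta(\theta)$ be a plane curve with unit speed and curvature $\kappa$. Put $\delta:=1/(2N+1)$. Then $\Theta_0$ is empty, $J=4\delta$, and
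\[
 \tau=(1+\delta^2)\kappa^2,\qquad
 v_2^S=\frac{(1-\delta^4)g''^2}{2J^2},\qquad
 v_2=v_2^S+\frac{\tau g'^2}{J^2}.
\]

{\rm(ii)} Let $\rho_\theta=(1+r\,u(\theta)\cdot\sigma)/2$, where $\sigma$ is the vector of Pauli matrices, $0<r<1$ is known, and $u$ is a curve on the unit sphere with unit speed and geodesic curvature $\kappa$. Then $\Theta_0$ is empty, $J=r^2$, and
\[
 \tau=(1+r^2)\kappa^2,\qquad
 v_2^S=\frac{(1-r^4)g''^2}{2J^2},\qquad
 v_2=v_2^S+\frac{(\tau+1-r^2)g'^2}{J^2}.
\]
\end{theorem}

The calculation is in Appendix C.

\medskip
For a real amplitude we have $\kappa=0$, so the Type S bound is attained to order $n^{-2}$ for every smooth $g$, uniformly on compact sets. Thus the obstruction that Tsuda found for $\theta^3$ does not appear at this order. For $g=\theta^2$, the minimizer in (\ref{eq:v2}) weights the two squared quadratures in the ratio $1:\delta^2$. This is the quadratic form of his optimum observable.

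For the phase, take $\zeta=re^{i\theta}$ with known $r>0$ and $g=\theta\in(0,2\pi)$. Then $J=4r^2/(2N+1)$ and $v_2^S=0$, so the Type S bound gives no correction of order $n^{-2}$. In the sense of Theorems \ref{th:1}--\ref{th:3}, the best Fisher information and variance are
\[
 nJ-1-\frac1{(2N+1)^2}+o(1)
 \qquad\mbox{and}\qquad
 \frac1{nJ}+\frac{1+(2N+1)^{-2}}{(nJ)^2}+o(n^{-2}).
\]

For a spin that precesses at a known colatitude $\eta\in(0,\pi)$, let $g=\theta\in(0,2\pi)$ be the longitude. This is a mixed-state version of the example in \cite{bng}. Then $J=r^2\sin^2\eta$, and the two optima are
\[
 nJ-(1+r^2)\cos^2\eta+o(1)
 \qquad\mbox{and}\qquad
 \frac1{nJ}+\frac{1+r^2\cos2\eta}{(nJ)^2}+o(n^{-2}).
\]

\bigskip\bigskip
\noindent{\LARGE\bf Appendices}

\bigskip\noindent
We use the following conventions. Estimates are uniform for $\theta$ in compact sets. The operator norm is $\|\cdot\|_\infty$. Hilbert--Schmidt operators are treated as vectors, with $(A|B):=\Tr A^\dag B$ and norm $\|\cdot\|_2$. Put $\Omega:=(\rn)^{1/2}$, so that $\|T\|=\|T\Omega\|_2$ for an observable $T$.

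By Naimark's theorem, a POVM is an isometry $V$ followed by a projective measurement. A real function $f$ of the outcome acts as a self-adjoint operator on the larger space. With $\Phi:=V\Omega$, we have
\begin{equation}\label{eq:naimark}
 E[f^2]=\|f\Phi\|_2^2,\qquad
 \int f\,\Tr[(\rn\circ T)\,dM]=\Re(f\Phi|VT\Omega).
\end{equation}

In case (G), every unbounded observable on the $n$ copies that we use is a polynomial in the quadratures. Products of $\Omega$ with such polynomials, on either side, have Schwartz kernels that are smooth in $\theta$. This justifies the traces and derivatives below. Conjugation by a real power of $\rho$ multiplies $a-\zeta$ and $a^\dag-\bar\zeta$ by positive numbers. Hence it preserves $\T+i\T$, and it has positive eigenvalues on the polynomials of degree at most two. It follows that, for smooth $Y_\theta\in\T_\theta$, the equation $\rho\circ U=\partial_i(\rho\circ Y)$ is solved by a centered observable $U$ of degree at most two, smooth in $\theta$. In case (F) the corresponding facts are immediate.

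\appendix
\section{Proofs of Theorems 1 and 2}

\begin{lemma}\label{lem:sums}
{\rm(i)} Let $U$ be a centered one-copy observable and let $H\in\Sym(\T)$. Then $1,\hat U,\hat H$ are mutually orthogonal, $\|\hat U\|^2=n\|U\|^2$, and $\|\hat H\|^2=2n(n-1)\|H\|^2$.

{\rm(ii)} If $Y_\theta\in\T_\theta$ is smooth and $\rho\circ U=\partial_i(\rho\circ Y)$, then
\[
 \partial_i(\rn\circ\hat Y)=\rn\circ\big(\hat U+\widehat{L_i\star Y}\big).
\]

{\rm(iii)} For centered one-copy operators, $\Tr[\rn\hat Y_1\cdots\hat Y_k]$ is a polynomial in $n$ of degree at most $\lfloor k/2\rfloor$. Its coefficients are polynomials in one-copy moments.
\end{lemma}

\proof
Expand the sums over copies. A term has zero expectation if some copy carries exactly one centered factor. This gives (i) and (iii). For (ii), note that $\rn\circ\hat Y$ is the sum over $j$ of $\rn$ with its $j$-th factor replaced by $\rho\circ Y$. Differentiate and use (\ref{eq:star}).
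\qed

To construct estimators, we quantize functions on $\R^m$. For $\phi(x)=\int\tilde\phi(\xi)e^{i\xi\cdot x}d\xi$ in $C_c^\infty(\R^m)$, put
\[
 \Op(\phi):=\int\tilde\phi(\xi)\,e^{i\xi\cdot\bar X}d\xi .
\]
We also allow a constant to be added to $\phi$, with $\Op(1):=1$. The operator $\Op(\phi)$ is independent of $\theta$ and bounded uniformly in $n$. It is self-adjoint if $\phi$ is real. We regard the derivatives of $\phi$ at $x(\theta)$ as elements of $\T$ and $\Sym(\T)$:
\[
 \nabla\phi:=\sum\phi_\mu\,(X_\mu-x_\mu),\qquad
 \nabla^2\phi:=\sum\phi_{\mu\nu}\,(X_\mu-x_\mu)\otimes(X_\nu-x_\nu),
\]
where Greek subscripts on a function denote partial derivatives.

A {\it monomial of degree $l$} is a product of $l$ factors $\bar X_\mu-x_\mu(\theta)$. By Lemma \ref{lem:sums} (iii), such a monomial $P$ has expectation $O(n^{-\lceil l/2\rceil})$, and $\|P\Omega\|_2=O(n^{-l/2})$.

Let $A$ be an operator on $n$ copies with $\|A\|_\infty=O(1)$. We say that $A$ has the {\it expansion} $A_0+A_1+\cdots$ if each $A_j$ is a combination of monomials of degree $j$, with coefficients smooth in $\theta$ and independent of $n$, and if
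\[
 \|(A-A_0-\cdots-A_{k-1})P\Omega\|_2=O(n^{-(k+l)/2})
\]
for all $k,l$ and all monomials $P$ of degree $l$. Put $Q(H):=\sum H_{\mu\nu}\bar e_\mu\bar e_\nu$.

\begin{lemma}\label{lem:exp}
{\rm(i)} $\Op(\phi)$ has the expansion $\phi(x(\theta))+\overline{\nabla\phi}+\frac12Q(\nabla^2\phi)+\cdots$ given by the Taylor series of $\phi$.

{\rm(ii)} Expansions may be multiplied. If $A$ is self-adjoint and has an expansion, and $\chi$ is smooth and constant outside a compact set, then $\chi(A)$ has the expansion obtained by substitution in the Taylor series of $\chi$ at $A_0$.

{\rm(iii)} $Q(H)$ has expectation $\tr H/n$. For real $t$,
\[
 \|Q(H)+t/n\|^2=\frac{(\tr H+t)^2+2\|H\|^2}{n^2}+O(n^{-3}).
\]
\end{lemma}

\proof
(i) Put $S:=\xi\cdot(\bar X-x)$. The spectral theorem gives
\[
 \Big\|\Big(e^{iS}-\sum_{j<k}\frac{(iS)^j}{j!}\Big)P\Omega\Big\|_2\le\|S^kP\Omega\|_2=O(|\xi|^kn^{-(k+l)/2}).
\]
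Integrate against $\tilde\phi(\xi)e^{i\xi\cdot x}$.

(ii) In $ABP\Omega$, first expand $B$, using $\|A\|_\infty=O(1)$ for the remainder. Then expand $A$ on each resulting monomial. For $\chi(A)$, the spectral theorem bounds the Taylor remainder by $C\|(A-A_0)^kP\Omega\|_2$, and the product rule applies.

(iii) We have $n^2Q(H)=\hat H+n\,\tr H+\hat U$, where $U=\sum H_{\mu\nu}e_\mu e_\nu-\tr H$ is centered. Apply Lemma \ref{lem:sums} (i).
\qed

\begin{lemma}\label{lem:ext}
Let $H_\theta\in\Sym(\T_\theta)$ be smooth and satisfy $HL_i=\Psi_i$ near a compact set $K$. There is a real $\phi\in C_c^\infty(\R^m)$ such that $\phi=g$, $\nabla\phi=\Psi$ and $\nabla^2\phi=H$ at $x(\theta)$, for all $\theta$ near $K$.
\end{lemma}

\proof
Use the coefficients of $\Psi$ and $H$ in the basis $X_\mu-x_\mu$ to regard them as a linear and a bilinear form on $\R^m$. Since $\partial_ix_\mu=\la L_i,X_\mu-x_\mu\ra$, we have $\Psi(\partial_ix)=\partial_ig$ and $H(\partial_ix,\cdot)=\partial_i\Psi$. Put
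\[
 F(t,y):=g(t)+\Psi_t(y-x(t))+\tfrac12H_t\big(y-x(t),y-x(t)\big).
\]
The two relations imply $\partial_tF=O(|y-x(t)|^2)$. Near $K$ the map $x$ is an embedding, so a tubular neighborhood gives a smooth map $t(y)$ with $t(x(\theta))=\theta$. Then
\[
 F(t(y),y)=F(\theta,y)+O(|y-x(\theta)|^3).
\]
Take $\phi$ to be $F(t(y),y)$ times a cutoff function.
\qed

\subsection{Proof of Theorem 1}

Let $H$ be the minimizer in (\ref{eq:v2}). It is orthogonal to all elements of $\Sym(\T)$ that annihilate every $L_i$. By (\ref{eq:star}), this means that
\begin{equation}\label{eq:dual}
 H=\sum_iL_i\star Y^i\quad(Y^i\in\T),\qquad\mbox{and hence}\qquad
 \sum_i\la Y^i,\Psi_i\ra=\|H\|^2=2v_2 .
\end{equation}
The linear map $(Y^i)\mapsto\sum L_i\star Y^i$ has constant rank, because the $L_i$ are independent. So $H$ is smooth in $\theta$, and the $Y^i$ can be chosen smooth.

Where $\omega\ne0$, define a centered observable $U$ by $\omega^2\rho\circ U=\sum\partial_i(\omega^2\rho\circ Y^i)$. Then $\omega\|U\|$ is bounded. Lemma \ref{lem:sums} (ii) and integration by parts give
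\begin{equation}\label{eq:total}
 \omega^2\rn\circ(\hat U+\hat H)=\sum_i\partial_i\big(\omega^2\rn\circ\hat Y^i\big),\qquad
 \int\la\Psi,U\ra\,d\Pi=-2\int v_2\,d\Pi .
\end{equation}

Assume first that $f$ is bounded, so that $b$ is smooth. Put
\begin{equation}\label{eq:test}
 T:=b+\bar\Psi+\frac{\hat U+\hat H}{2n^2},\qquad
 e:=\|(f-g)\Phi-VT\Omega\|_2 .
\end{equation}
Then $R=e^2+2\Re((f-g)\Phi|VT\Omega)-\|T\|^2$. We evaluate the middle term by (\ref{eq:naimark}). The part $\hat U+\hat H$ contributes nothing after integration over $\Pi$, since the first expression in (\ref{eq:total}) is a traceless total derivative. The other parts contribute $2b^2+2(v_1+w\cdot\partial b)/n$. By Lemma \ref{lem:sums} (i),
\[
 \|T\|^2=b^2+\frac{v_1}n+\frac{\la\Psi,U\ra}{n^2}+\frac{\|U\|^2}{4n^3}+\frac{(n-1)v_2}{n^3}.
\]
Using (\ref{eq:total}) and $\int w\cdot\partial b\,d\Pi=-\int hb\,d\Pi$, we obtain
\begin{equation}\label{eq:identity}
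 \int R\,d\Pi=\int\Big[\frac{v_1}n+\frac{v_2-h^2}{n^2}+\Big(b-\frac hn\Big)^2+\frac{4v_2-\|U\|^2}{4n^3}+e^2\Big]d\Pi .
\end{equation}
Both sides are continuous in $f$ for the norm $(\int E[f^2]d\Pi)^{1/2}$. By truncation, (\ref{eq:identity}) holds whenever $\int R\,d\Pi<\infty$. This proves (\ref{eq:th1}) with $C=\frac14\int\|U\|^2d\Pi$, and (\ref{eq:eff}) follows.
\qed

\subsection{Proof of Theorem 2}

(i) Take $\phi$ from Lemma \ref{lem:ext} for the minimizer $H$. Choose a real $\psi\in C_c^\infty(\R^m)$ with $\psi(x(\theta))=\beta-\frac12\tr H$ near $K$. We measure $A:=\Op(\phi)+\Op(\psi)/n$. Put $A_*:=A-g-\bar\Psi$. Then
\[
 R=\frac{v_1}n+2\la\bar\Psi,A_*\ra+\|A_*\|^2 .
\]
By Lemma \ref{lem:exp},
\[
 A_*\Omega=(P_2+P_3+P_4)\Omega+O(n^{-5/2}),\qquad
 P_2=\frac12Q(H)+\frac{\beta-\frac12\tr H}n .
\]
Here $P_j$ consists of monomials of degree $j$ and of $n^{-1}$ times monomials of degree $j-2$. Lemma \ref{lem:sums} (iii) gives $\|P_j\|=O(n^{-j/2})$, $\la1,P_3\ra=O(n^{-2})$ and $\la P_2,P_3\ra=O(n^{-3})$. With Lemma \ref{lem:exp} (iii), it follows that
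\[
 b=\frac\beta n+O(n^{-2}),\qquad \|A_*\|^2=\frac{\beta^2+v_2}{n^2}+O(n^{-3}).
\]
Lemma \ref{lem:sums} (iii) also shows that $\la\bar\Psi,A_*\ra=k(\theta)/n^2+O(n^{-3})$ for a continuous function $k$. On the other hand, $\rn\circ\bar\Psi=w\cdot\partial\rn/n$ gives the exact relation $\la\bar\Psi,A_*\ra=w\cdot\partial b/n$. Thus $nb\to\beta$ and $w\cdot\partial(nb)\to k$ uniformly near $K$. Hence $k=w\cdot\partial\beta$, which proves (i).

(ii) Theorem 1 gives the lower bound. For the upper bound, use (i) and
\[
 \int(\beta^2+2w\cdot\partial\beta)\,d\Pi=\int\big[(\beta-h)^2-h^2\big]d\Pi .
\]
Then let $\beta$ approach $h$ in $L^2(\Pi)$.

(iii) The lower bound follows from (ii), since $\omega h=2w\omega'+w'\omega$ where $\omega\neq0$. For the upper bound, take a slightly larger interval $K'$ that contains $K$ in its interior and on which $w\ne0$. The operator ${\cal D}:=2w\,d/d\theta+w'$ is formally antisymmetric. So $\Lambda(K')$ is the largest Dirichlet eigenvalue of the regular Sturm--Liouville operator ${\cal D}^2+v_2$. Its eigenfunction $\omega$ is smooth and positive near $K$. Put $\beta:={\cal D}\omega/\omega$ there. Then
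\[
 v_2+\beta^2+2w\beta'=v_2+{\cal D}^2\omega/\omega=\Lambda(K').
\]
Apply (i), and shrink $K'$ to $K$. The eigenvalue is continuous in the endpoints.
\qed

\section{Proofs of Theorems 3 and 4}

Here $d=1$. By (\ref{eq:naimark}), $\Re(\lambda\Phi|V\hat L\Omega)=E[\lambda\ell]$ for every real square-integrable function $\lambda$ of the outcome. Hence
\begin{equation}\label{eq:loss}
 \|\lambda\Phi-V\hat L\Omega\|_2^2=nJ-I_M+E[(\lambda-\ell)^2].
\end{equation}
Put $\Delta:=\ell\Phi-V\hat L\Omega$ and $\varepsilon:=\|\Delta\|_2$, so that $\varepsilon^2=nJ-I_M$.

If $M$ has finitely many elements $M_j\ne0$, we take $V=(M_j^{1/2})_j$. The components of $\Phi$ and $\Delta$ are denoted by $\Phi_j$ and $\Delta_j$. The probabilities $p_j=\|\Phi_j\|_2^2$ are then positive and smooth, and $\ell_j=p_j'/p_j$.

The next lemma is what allows us to dispense with regularity assumptions on the measurement. It says that a small loss forces the observed information $-\ell'$ to concentrate at $nJ$.

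\begin{lemma}\label{lem:observed}
For every POVM with finitely many outcomes,
\[
 E[(\ell'+nJ)^2]^{1/2}\le C\big(n^{1/2}+n^{3/4}\varepsilon^{1/2}\big),
\]
where $C$ does not depend on $n$ or on the POVM.
\end{lemma}

\proof
Let $Z$ be the sum over the copies of the centered operator $\rho^{-1/2}L\rho^{1/2}$, and put $Z_0:=(Z+Z^\dag)/2$. Then $\hat L\Omega=\Omega Z$ and $\Delta=\ell\Phi-\Phi Z$. Multiplication by $Z$ or $Z^\dag$ from the right commutes with $\ell$.

We first bound moments. Since $\ell_jp_j=(\Phi_j|\Phi_jZ_0)$, Jensen's inequality gives $\ell_j^{2k}p_j\le(\Phi_j|\Phi_jZ_0^{2k})$. Summing over $j$ and using Lemma \ref{lem:sums} (iii), we get $E[\ell^{2k}]=O(n^k)$. If $W$ is a product of $l$ factors $Z$ or $Z^\dag$, then
\[
 \|\ell^k\Phi W\|_2^2\le\|\ell^{2k}\Phi\|_2\,\|\Phi WW^\dag\|_2=O(n^{k+l}).
\]
Consequently
\begin{equation}\label{eq:interp}
 \|\ell\Delta\|_2^2\le\varepsilon\|\ell^2\Delta\|_2\le Cn^{3/2}\varepsilon,\qquad
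 \|\Delta Z_0\|_2^2\le\varepsilon\|\Delta Z_0^2\|_2\le Cn^{3/2}\varepsilon .
\end{equation}

Next, $(\rn)''=\rn\circ(\hat{\dot L}-nJ)+(\rn\circ\hat L)\circ\hat L$. Therefore
\[
 p_j''+nJp_j=\Re(\Phi_j|M_j^{1/2}\hat{\dot L}\Omega)+\tfrac12\Re(\Phi_j|\Phi_jZ^2)+\tfrac12\|\Phi_jZ\|_2^2 .
\]
The definition of $\Delta$ gives
\begin{align*}
 \ell_j^2\Phi_j-\Phi_jZ^2&=\ell_j\Delta_j+\Delta_jZ,\\
 \ell_j^2p_j-\|\Phi_jZ\|_2^2&=\Re(\Phi_j|\ell_j\Delta_j+\Delta_jZ^\dag).
\end{align*}
Since $p_j\ell_j'=p_j''-\ell_j^2p_j$, we obtain
\[
 p_j(\ell_j'+nJ)=\Re\big(\Phi_j\,\big|\,M_j^{1/2}\hat{\dot L}\Omega-\ell_j\Delta_j-\Delta_jZ_0\big).
\]
Apply the Schwarz inequality for each $j$ and sum. The left side of the lemma is at most $\sqrt n\|\dot L\|+\|\ell\Delta\|_2+\|\Delta Z_0\|_2$, and (\ref{eq:interp}) completes the proof.
\qed

The remaining lemmas construct the optimum measurement. It records an estimate of $\theta$ and one auxiliary statistic, which must be almost compatible with the estimate.

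In case (F), write $[X_\mu,X_\nu]=iz^{\mu\nu}(X)$ with real linear forms $z^{\mu\nu}$. The Lie--Poisson bracket on $\R^m$ is $\{\phi,\psi\}:=\sum z^{\mu\nu}\phi_\mu\psi_\nu$. At $x(\theta)$,
\begin{equation}\label{eq:poisson}
 \{\phi,\psi\}=-i\,\Tr\rho[\nabla\phi,\nabla\psi]=2\la\nabla\phi,D\nabla\psi\ra .
\end{equation}

\begin{lemma}\label{lem:comm}
In case {\rm(F)}, let $\phi,\psi$ be smooth and constant outside a compact set. If $\{\phi,\psi\}=0$ on all of $\R^m$, then $\|[\Op(\phi),\Op(\psi)]\|_\infty=O(n^{-2})$.
\end{lemma}

\proof
For $A=\xi\cdot\bar X$ and $B=\eta\cdot\bar X$, we have $[A,B]=\frac in\sum\xi_\mu\eta_\nu z^{\mu\nu}(\bar X)$ and
\[
 [e^{iA},e^{iB}]=-\int_0^1\!\!\int_0^1e^{isA}e^{itB}[A,B]e^{i(1-t)B}e^{i(1-s)A}\,ds\,dt .
\]
Move $[A,B]$ to the left and merge the exponentials, using
\[
 \|[F,e^{iA}]\|_\infty\le\|[F,A]\|_\infty,\qquad
 \|e^{iA}e^{iB}-e^{i(A+B)}\|_\infty\le\tfrac12\|[A,B]\|_\infty .
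\]
A commutator of two averages is $O(1/n)$. So the total error is at most $n^{-2}$ times a polynomial in $|\xi|,|\eta|$. Integration over $\xi,\eta$ gives
\[
 [\Op(\phi),\Op(\psi)]=\frac in\sum z^{\mu\nu}(\bar X)\,\Op(\phi_\mu\psi_\nu)+O(n^{-2}).
\]
For $u\in C_c^\infty(\R^m)$, integration by parts in $\xi$ yields
\[
 \Op(x_\mu u)=\int\tilde u(\xi)\int_0^1e^{isA}\bar X_\mu e^{i(1-s)A}ds\,d\xi=\bar X_\mu\Op(u)+O(1/n).
\]
Hence the commutator is $\frac in\Op(\{\phi,\psi\})+O(n^{-2})$.
\qed

Let $\phi,\psi$ be smooth real functions on $\R^m$, constant outside a compact set, and let $\alpha$ be a smooth real function on an open set $O\subset\Theta$. We call $(\phi,\psi,\alpha)$ {\it admissible on $O$} if
\[
 \phi=\theta,\qquad\nabla\phi=L/J,\qquad\psi=0\qquad\mbox{at }x(\theta)\quad(\theta\in O),
\]
and if $\{\phi,\psi\}\equiv0$ in case (F), or $\psi\equiv0$ in case (G). Its {\it residual} is
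\begin{equation}\label{eq:residual}
 H:=J\nabla^2\phi+\frac{2\alpha}{J^2}L\odot L+\frac2J\nabla\psi\odot L .
\end{equation}

\begin{lemma}\label{lem:triple}
In case {\rm(F)}, each $\theta_*\notin\Theta_0$ has a neighborhood with an admissible triple whose residual satisfies $\|H\|^2/2=\tau$. In case {\rm(G)}, such a triple exists on a neighborhood of any compact set.
\end{lemma}

\proof
Let $H$ be the minimizer in (\ref{eq:tau}), which is smooth outside $\Theta_0$. Define $\alpha$ and $Y\in\T$ by
\[
 HL-\dot L+\frac{J'}JL=\frac{2\alpha}JL+Y,\qquad\la L,Y\ra=0 .
\]
Since $\la DL,L\ra=0$, the constraint in (\ref{eq:tau}) gives $\la DL,Y\ra=0$. The operator
\[
 \frac1J\Big(H-\frac{2\alpha}{J^2}L\odot L-\frac2JY\odot L\Big)
\]
maps $L$ to $\dot L/J-J'L/J^2$, which is $\Psi_1$ for $g=\theta$. By Lemma \ref{lem:ext}, it is the Hessian of a function $\phi$ with $\phi=\theta$ and $\nabla\phi=L/J$ along the model. It remains to find $\psi$ with $\nabla\psi=Y$. In case (G), $L$ and $DL$ span $\T$, so $Y=0$ and we are done.

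In case (F), put $q:=\phi$. By (\ref{eq:poisson}), the vector field $\{q,\cdot\}$ is nonzero at $x(\theta_*)$. So there is a local function $p$ with $\{q,p\}=1$. The fields $\{q,\cdot\}$ and $\{p,\cdot\}$ are independent, and they commute by the Jacobi identity. Let $y=(y_1,\dots,y_{m-2})$ be independent common first integrals. Then $(q,p,y)$ are coordinates on a small box, and $\{q,\cdot\}=\partial/\partial p$.

The model is a curve $(\theta,p(\theta),y(\theta))$ in this box. As a covector, $Y$ annihilates the tangent of the curve because $\la L,Y\ra=0$. It annihilates $\partial/\partial p$ because $\la DL,Y\ra=0$. Hence $Y=\sum c_k(\theta)(dy_k-y_k'(\theta)dq)$ with smooth $c_k$. The function
\[
 \psi(q,y):=\sum_kc_k(q)\big(y_k-y_k(q)\big)
\]
vanishes on the curve and has gradient $Y$ there.

Finally, we make the bracket vanish globally. Choose a smooth $\psi_*(q,y)$ that equals $\psi$ near $(\theta_*,y(\theta_*))$, and that vanishes if $q=\theta_*-1$ or if $y$ is outside a small closed ball. Choose $k(q,p)$ and $\chi(y)$ with compact supports in the two factors of the box, such that $k=q-\theta_*+1$ near the base point and $\chi=1$ near that ball. Replace $\phi$ and $\psi$ by
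\[
 \theta_*-1+k(q,p)\chi(y)\qquad\mbox{and}\qquad\psi_*\big(\theta_*-1+k(q,p),y\big),
\]
extended by constants outside the box. They are unchanged near $x(\theta_*)$. Near the support of the second function, the first is $k$ plus a constant, while the second depends only on $k$ and $y$. Since $\{k,y_l\}=0$ for all $l$, their bracket vanishes everywhere.
\qed

\begin{lemma}\label{lem:measure}
Let $(\phi,\psi,\alpha)$ be admissible on $O$, with residual $H$. Let $G$ have an expansion with real constant term $G_0$; in case {\rm(G)}, let $G=1$. Adjoin an ancilla $L^2(\R)$ to the $n$ copies. There are a unit vector $u\in L^2(\R)$ and commuting observables ${\sf A},{\sf B}$, all independent of $\theta$, and real polynomials $\lambda_\theta$, such that
\[
 \big\|(\lambda_\theta({\sf A},{\sf B})-\hat L)(G\Omega\otimes u)\big\|_2^2
 =\tfrac12G_0^2\|H\|^2+O(n^{-1/4}),
\]
uniformly on compact subsets of $O$.
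\end{lemma}

\proof
Put $A:=\Op(\phi)$ and $B:=\Op(\psi)$. Then $\|[A,B]\|_\infty=O(n^{-2})$, by Lemma \ref{lem:comm} in case (F) and trivially in case (G). Let $q,p$ now be the position and momentum of the ancilla. Let $u$ be the centered Gaussian unit vector with $\|qu\|_2=n^{-5/4}$ and $\|pu\|_2=n^{5/4}/2$. The observables
\[
 {\sf A}:=e^{iAp}\,q\,e^{-iAp}=A+q,\qquad{\sf B}:=e^{iAp}Be^{-iAp}
\]
commute, because $q$ and $B$ do. Put
\[
 \lambda_\theta({\sf A},{\sf B}):=n\big[J({\sf A}-\theta)+\alpha({\sf A}-\theta)^2+{\sf B}({\sf A}-\theta)\big]-\tfrac12\tr H ,
\]
and apply this operator to $G\Omega\otimes u$. Replacing ${\sf A}$ by $A$ changes the result by $O(n\cdot n^{-5/4})$. In the momentum representation, $\|{\sf B}(p)-B\|_\infty\le|p|\,\|[A,B]\|_\infty$. So replacing ${\sf B}$ by $B$ afterwards changes it by at most
\[
 n\,\|[A,B]\|_\infty\|pu\|_2\,\|(A-\theta)G\Omega\|_2=O(n^{1-2+5/4-1/2})=O(n^{-1/4}).
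\]
By Lemma \ref{lem:exp} and (\ref{eq:residual}), the operator $J(A-\theta)+\alpha(A-\theta)^2+B(A-\theta)$ has an expansion whose terms up to degree two are
\[
 \bar L+\tfrac12Q(H)+\frac1{2J}[\overline{\nabla\psi},\bar L].
\]
The commutator is $n^{-1}$ times the average of $[\nabla\psi,L]$, which is centered by (\ref{eq:poisson}). Its contribution on $G\Omega$ is therefore $O(n^{-3/2})$. Altogether,
\[
 (\lambda_\theta({\sf A},{\sf B})-\hat L)(G\Omega\otimes u)
 =\tfrac12G_0\big(nQ(H)-\tr H\big)\Omega\otimes u+O(n^{-1/4}).
\]
Lemma \ref{lem:exp} (iii) gives the norm.
\qed

\subsection{Proof of Theorem 3}

\subsubsection*{The lower bound for the loss}

We may assume that $M$ has finitely many outcomes. Indeed, take an increasing sequence of finite partitions that generates the $\sigma$-field of the outcomes. The scores of the coarsened POVMs are conditional expectations of $\ell$. So their Fisher informations increase to $I_M$ at every $\theta$, and monotone convergence applies.

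Consider the derivatives of the outcome probabilities in the direction $DL$:
\[
 s_j:=\Tr[M_j(\rn\circ\widehat{DL})]=\frac i2\Tr\big[M_j[\rn,\hat L]\big]=-\Im(\Phi_j|\Delta_j).
\]
We have $\sum s_j=0$, and every real function $f$ satisfies
\begin{equation}\label{eq:s}
 \Big|\sum_jf_js_j\Big|\le\varepsilon\,E[f^2]^{1/2}.
\end{equation}
Put $F:=\sum\ell_js_j$, so that $|F|\le\sqrt{nJ}\,\varepsilon$. We estimate the two parts of $F'$.

First, (\ref{eq:s}) and Lemma \ref{lem:observed} give
\[
 \Big|\sum\ell_j's_j\Big|=\Big|\sum(\ell_j'+nJ)s_j\Big|\le C\big(n^{1/2}\varepsilon+n^{3/4}\varepsilon^{3/2}\big).
\]
Second, put $S:=L\star DL$ and $c:=\la DL,\dot L\ra$, and define $U$ by $\rho\circ U=(\rho\circ DL)'$. Differentiation of $\Tr[L(\rho\circ DL)]=0$ gives $\la L,U\ra=-c$. By Lemma \ref{lem:sums} and (\ref{eq:naimark}),
\[
 \sum\ell_js_j'=\Re\big(\ell\Phi\,\big|\,V(\hat U+\hat S)\Omega\big)
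 =-nc+\Re\big(\Delta\,\big|\,V(\hat U+\hat S)\Omega\big).
\]
The last term has modulus at most $\varepsilon(\sqrt n\|U\|+\sqrt2\,n\|S\|)$. Combining the two parts,
\begin{equation}\label{eq:key}
 \Big|c+\frac{F'}n\Big|\le\sqrt2\,\|S\|\varepsilon+C\big(n^{-1/2}\varepsilon+n^{-1/4}\varepsilon^{3/2}\big).
\end{equation}

Let $\Pi$ be supported in $\Theta\setminus\Theta_0$. There $\tau=c^2/(2\|S\|^2)$. Put $k:=\omega^2c/(2\|S\|^2)$. Then
\[
 kc=\omega^2\tau,\qquad\sqrt2\,|k|\,\|S\|=\omega^2\sqrt\tau,\qquad|k'|\le C|\omega| .
\]
Integrate $k(c+F'/n)$ over $\theta$, apply (\ref{eq:key}), and integrate the term $kF'$ by parts. This gives
\[
 \int\tau\,d\Pi\le\int\sqrt\tau\,\varepsilon\,d\Pi+Cn^{-1/4}\Big(1+\int\varepsilon^2d\Pi\Big).
\]
Since $\sqrt\tau\,\varepsilon\le(\tau+\varepsilon^2)/2$, we obtain $\int\varepsilon^2d\Pi\ge\int\tau\,d\Pi-C'n^{-1/4}$. This is (i).

For a general smooth prior, multiply $\omega$ by cutoff functions that are compactly supported in $\Theta\setminus\Theta_0$ and increase to one there. Since $\varepsilon^2\ge0$, part (i) shows that the lower limit in (iii) is at least $\int\tau\,d\Pi$.

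\subsubsection*{The upper bound for the loss}

In case (G), the set $\Theta_0$ is empty. Parts (ii) and (iii) follow from (\ref{eq:loss}) and Lemmas \ref{lem:triple} and \ref{lem:measure}.

In case (F), we join the local measurements by a gentle preliminary measurement. Let $K\subset\Theta$ be compact. Lemma \ref{lem:ext} with $g=\theta$ gives a triple $(\phi_0,0,0)$ that is admissible near $K$. Fix it, and let $C_0$ bound $\|H\|^2/2$ on $K$ for its residual.

Suppose that $K$ is covered by open sets $O_1,\dots,O_l$, each carrying an admissible triple with residual $H_j$. Choose smooth real functions with $\sum_{j=0}^l\chi_j^2=1$ on $\R$, such that $\chi_j\in C_c^\infty(O_j)$ for $j\ge1$, and $\chi_0\ge0$ vanishes near $K$. Put $G_j:=\chi_j(\Op(\phi_0))$. The measurement applies the isometry
\[
 \xi\mapsto\bigoplus_jG_j\xi\otimes u
\]
and reads $j$. If $j\ge1$, it then reads the pair ${\sf A}_j,{\sf B}_j$ of Lemma \ref{lem:measure}. Nothing in this procedure depends on $\theta$. By (\ref{eq:loss}), for any real polynomials $\lambda_j$ in the readings,
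\[
 nJ-I_M\le\sum_j\big\|\lambda_j(G_j\Omega\otimes u)-G_j\hat L\Omega\otimes u\big\|_2^2 .
\]

Fix $\theta\in K$. By Lemma \ref{lem:exp}, $G_j$ has an expansion $\chi_j(\theta)+\chi_j'(\theta)\bar L/J+\cdots$. The first two terms commute with $\hat L$. The commutator of $\hat L$ with the term of degree two is a combination of monomials of degrees one and two. The remainder contributes $O(n\cdot n^{-3/2})$, since $\hat L=n\bar L$ and $\bar L$ is bounded. Hence
\[
 \|[\hat L,G_j]\Omega\|_2=O(n^{-1/2}).
\]
If $\theta$ lies in the support of $\chi_j$, take $\lambda_j$ from Lemma \ref{lem:measure}. Otherwise take $\lambda_j=0$. In that case the expansion of $G_j$ vanishes, so $\|G_j\hat L\Omega\|_2=O(n^{-1})$. We obtain, uniformly on $K$,
\begin{equation}\label{eq:glue}
 nJ-I_M\le\frac12\sum_{j\ge1}\chi_j(\theta)^2\|H_j\|^2+O(n^{-1/4}).
\end{equation}

If $K\cap\Theta_0$ is empty, take all the triples from Lemma \ref{lem:triple}. This proves (ii). For (iii), let $K$ be the support of $\Pi$. Let $O_1$ be a neighborhood of $K\cap\Theta_0$ of small measure, carrying the triple $(\phi_0,0,0)$. Cover $K\setminus O_1$ by Lemma \ref{lem:triple}. By (\ref{eq:glue}), the upper limit in (iii) is at most $\int\tau\,d\Pi+C_0\Pi(O_1)$. The last term can be made arbitrarily small.
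\qed

\subsection{Proof of Theorem 4}

Suppose that such a sequence exists. By (\ref{eq:identity}), both estimators satisfy $\int(e^2+b^2)d\Pi=o(n^{-2})$. Pass to a subsequence along which $ne\to0$ and $nb\to0$ almost everywhere for both. Fix a point $\theta\notin\Theta_0$ with $\omega(\theta)\ne0$ at which this holds.

Let $H_1$ and $H_2$ be the minimizers in (\ref{eq:v2}) for $\theta$ and $\theta^2$, and put $H:=H_2-2\theta H_1$. The two operators $\Psi$ are $L/J$ and $2\theta L/J$, so $HL=2L/J$. By (\ref{eq:dual}), $H=L\star Y$ for some $Y\in\T$. Define functions of the outcome by
\[
 k_1:=J\sqrt n\,(f_{1,n}-\theta),\qquad k_2:=2n\,(f_{2,n}-2\theta f_{1,n}+\theta^2).
\]
Then (\ref{eq:test}) gives
\[
 k_1\Phi=n^{-1/2}V\hat L\Omega+o(1),\qquad k_2\Phi=n^{-1}V\hat H\Omega+o(1),
\]
and both vectors have bounded norm. Since $k_1$ and $k_2$ commute, we have $(k_1\Phi|k_2\Phi W)=(k_2\Phi|k_1\Phi W)$ for every unitary $W$ on the $n$ copies. Hence, uniformly in $W$,
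\[
 n^{-3/2}\,\Tr\big[\Omega[\hat L,\hat H]\Omega W\big]\to0 .
\]

Put $A:=HDL\in\T$. The expectation of $[L,e_\mu]$ is $-2i\la DL,e_\mu\ra$. Therefore $[\hat L,\hat H]$ equals $-4i(n-1)\hat A$ plus a sum over pairs of copies of products of two centered operators. That sum has norm $O(n)$ on $\Omega$. It follows that $n^{-1/2}\Tr[\Omega\hat A\Omega W]\to0$. For $W=e^{i\hat A/\sqrt n}$, this expression equals
\[
 \sqrt n\,\Tr\big[\rho^{1/2}A\rho^{1/2}e^{iA/\sqrt n}\big]\big(\Tr[\rho e^{iA/\sqrt n}]\big)^{n-1},
\]
which converges to $i\|\rho^{1/4}A\rho^{1/4}\|_2^2\,e^{-\|A\|^2/2}$. Hence $HDL=0$.

Now apply both sides of $H+DHD=L\odot Y$ to $L$. The result is $2L/J=(\la Y,L\ra L+JY)/2$, so $Y=2L/J^2$. Solving for $H$ by the Neumann series gives
\[
 H=\frac2{J^2}\sum_{j\ge0}D^jL\odot D^jL .
\]
Thus $\la DL,HDL\ra\ge2\|DL\|^4/J^2>0$, which contradicts $HDL=0$.
\qed

\section{Proof of Theorem 5}

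(i) The SLD is $L=2\delta\,[\,\overline{\zeta'}(a-\zeta)+\zeta'(a^\dag-\bar\zeta)]$, where the bars now denote complex conjugation. So $J=4\delta$. Let $e_1=L/\sqrt J$, and let $e_2$ be the same expression with $i\zeta'$ in place of $\zeta'$. Since $\zeta''=i\kappa\zeta'$, we have $\dot L=\kappa\sqrt J\,e_2$. The operator $D$ is $\delta$ times a rotation by a right angle. Thus $DL$ is a nonzero multiple of $e_2$, and (\ref{eq:norm}) becomes
\begin{equation}\label{eq:plane}
 \|H\|^2=(1-\delta^4)H_{11}^2+(H_{22}-\delta^2H_{11})^2+2(1+\delta^2)H_{12}^2 .
\end{equation}
The constraint for $\tau$ is $H_{12}=\kappa$. Since $\Psi_1=(g''L+g'\dot L)/J$, the constraints for $v_2$ are $H_{11}=g''/J$ and $H_{12}=\kappa g'/J$. For $v_2^S$, only the first of these is imposed. Minimizing (\ref{eq:plane}) gives the three formulas.

(ii) An orthonormal basis of $\T$ is
\[
 e_1=u'\cdot\sigma,\qquad e_2=(u\times u')\cdot\sigma,\qquad e_3=\frac{u\cdot\sigma-r}{\sqrt{1-r^2}} .
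\]
We have $L=re_1$. From $u''=\kappa\,u\times u'-u$ we get $\dot L=r(\kappa e_2-\sqrt{1-r^2}\,e_3)$. The operator $D$ annihilates $e_3$. On the span of $e_1,e_2$ it is $r$ times a rotation by a right angle. So $\|H\|^2$ is (\ref{eq:plane}) with $\delta=r$, plus $2H_{13}^2+2H_{23}^2+H_{33}^2$. The constraints are those of (i), with the further condition $H_{13}=-\sqrt{1-r^2}\,g'/J$ for $v_2$. The formulas follow.
\qed

\end{document}
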